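\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{bm}
\usepackage{float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\begin{center}
\Large
\textbf{Regular two-level fractions on a restricted design region:
constructions and a lower bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that in every run between $L$ and $U$ of $K$ two-level factors must be at the high level, and put $a=K-2L$, $b=2U-K$. Freise, Holling and Schwabe showed that a main effects design as efficient as the full factorial exists exactly when $ab\geq K$. We ask when such a design can be a regular fraction. Let $0<a\leq b$. If $ab=K$, this is possible if and only if $U-L$ is a power of two. For fixed $\eps>0$ and large $K$, the condition $ab\geq(1+\eps)K$ suffices provided that $a\geq C_\eps K^{1/3}$. For $a\leq K^{1/6}/\log K$ there is an obstruction: a power of two must lie between $(1-\eps)K/a$ and $(1+\eps)b$. If only $a\geq C_\eps\log K$ is assumed, then $ab\geq(2+\eps)K$ suffices, and the constant $2$ cannot be lowered.
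\end{abstract}

\section{Introduction}
When test items are built from $K$ rules, each of which is either active or not, items with very few or very many active rules are of little use for calibration. For this reason \citet{FHS} studied the main effects model on the region where the number of active rules lies between $L$ and $U$. They found that the restriction costs no information if and only if $(K-2L)(2U-K)\geq K$.

Their optimal designs are spread over whole orbits of the permutation group. In unrestricted experiments one would normally use a regular fraction, which is specified by its generators and has a transparent alias structure. The authors observed that some of their designs happen to be regular fractions, and left the connection with orthogonal arrays to further study. Here we examine how far their existence result can be strengthened by requiring regularity. Their threshold remains asymptotically correct if both bounds are at distance at least a large multiple of $K^{1/3}$ from $K/2$. If one bound is within $K^{1/6}/(2\log K)$ of $K/2$, regularity can cost a factor of two in the threshold.

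Section~\ref{sec:example} gives a small example. Section~\ref{sec:model} fixes the model and the notation, and Section~\ref{sec:structure} restates the problem in terms of row sums. The results follow in Section~\ref{sec:results}. The appendices contain the proofs and a table.

The closest earlier results concern the covering radius of the first order Reed--Muller code. In our language they treat $K=2^m-1$ factors and symmetric bounds. For even $m$, bent functions \citep{Rothaus} give regular fractions in which the number of high levels differs from $K/2$ by at most $(1+o(1))\sqrt K/2$. The same for odd $m$ was conjectured by \citet{PW} and proved by \citet{Schmidt}. Theorem~\ref{thm:wide} extends this to all large $K$ and to asymmetric bounds, including ratios of the two margins of order $K^{1/3}$. From Schmidt we take the strategy of controlling Gauss sums and then applying the discrepancy theorem of \citet{Spencer}. Our control of the Gauss sums comes from \citet{RL}. Their joint equidistribution in characteristic two has also been used for binary sequences \citep{PSL}, and the analogous flatness problem on the unit circle is treated in \citet{OpenAI}.

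Our exact construction uses the dual hyperoval attached to the function $x^3$ \citep[see][]{Yoshiara}. The lower bound uses entropy and conditional independence in the manner of \citet{Tao}. It is related in spirit to the theorem of \citet{JMTZ} that graphs whose least eigenvalue is small in modulus contain large cliques, but we need the size of the relevant substructure up to a factor $1+o(1)$.

\section{An example}
\label{sec:example}
Consider twelve rules, of which at least five and at most nine may be active. Start from the full factorial in five basic factors $z_0,\ldots,z_4\in\{-1,+1\}$, and assign to the rules the twelve signed monomials obtained by expanding
\[
(1+z_0)(z_1+z_2+z_1z_2)+(1-z_0)(z_3+z_4+z_3z_4)\,.
\]
In each run one of the two summands vanishes and the other is $-2$ or $6$. So each of the $32$ items has five or nine active rules, and the main effects are orthogonal.

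The items with nine rules form two disjoint affine subspaces, each containing one eighth of the runs. Our lower bound rests on the fact that affine subspaces are forced to appear when the restriction is sufficiently asymmetric. Their index must be a power of two. The main work in our construction is to escape from this constraint when the asymmetry is milder.

\section{Model, Information and Regular Fractions}
\label{sec:model}
An observation at $\bm x\in\{-1,+1\}^K$ has mean $\bm f(\bm x)^\top\bm\beta$, where $\bm f(\bm x)=(1,\bm x^\top)^\top$, and observations are uncorrelated with equal variance. For integers $0\leq L<U\leq K$ define the \emph{margins} and the design region by
\[
a=K-2L\,,\qquad b=2U-K\,,\qquad
\mathcal X=\Big\{\bm x\ \Big|\ -a\leq\sum_{j=1}^Kx_j\leq b\Big\}\,.
\]
A design $\xi$ has information matrix $\mathbf M(\xi)=\sum_{\bm x}\xi(\bm x)\bm f(\bm x)\bm f(\bm x)^\top$. By \citet{FHS}, a design on $\mathcal X$ with $\mathbf M(\xi)=\mathbf I_{K+1}$ exists if and only if
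\begin{equation}
\label{eq:threshold}
ab\geq K\,,
\end{equation}
and every such design is $D$-, $A$- and $E$-optimal. Condition~\eqref{eq:threshold} forces both margins to be positive, and reversing all signs exchanges them. \emph{We therefore assume $1\leq a\leq b$ for all design regions.}

Let $V$ be a finite vector space over $\F_2$, with characters $\chi_s(v)=(-1)^{s\cdot v}$, $s\in V$. Choose distinct non-zero $s_1,\ldots,s_K\in V$ and signs $c_1,\ldots,c_K$. The design which is uniform on the points
\[
\big(c_1\chi_{s_1}(v),\ldots,c_K\chi_{s_K}(v)\big)\,,\qquad v\in V\,,
\]
is a regular fraction of resolution at least III, and all such fractions arise in this way. They are precisely the regular fractions with $\mathbf M(\xi)=\mathbf I_{K+1}$. From now on \emph{regular fraction} always includes this condition on the resolution. We write $\log$ for the logarithm to base two.

\section{Structure of the Row Sums}
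\label{sec:structure}
For a function $F$ on $V$ let $\E F$ be its average, and call $\hat F(s)=\E(F\chi_s)$ its coefficient at the frequency $s$. The row sums of a regular fraction are the values of
\begin{equation}
\label{eq:rowsum}
F=\sum_{j=1}^Kc_j\chi_{s_j}\,.
\end{equation}
Thus a \emph{row sum function} is a function with mean zero and all coefficients in $\{0,\pm1\}$. Its number of terms is $K=\E F^2$.

For an integer $K\geq0$ and any real $a,b\geq0$, call $(K,a,b)$ \emph{attainable} if some row sum function with $K$ terms satisfies $-a\leq F\leq b$. So $\mathcal X$ contains a regular fraction if and only if its triple is attainable. The function $F(v)+F'(v')$ on $V\times V'$ shows that sums of attainable triples are attainable. Moreover
\begin{equation}
\label{eq:variance}
0\leq\E\big((F+a)(b-F)\big)=ab-K\,,
\end{equation}
which is~\eqref{eq:threshold} again.

If $A\subseteq V$ is an affine subspace of \emph{index} $Q=|V|/|A|$, then $Q1_A$ has coefficients $\pm1$ on a subspace with $Q$ elements, and $0$ elsewhere. The following lemma generalises the example.

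\begin{lemma}
\label{lem:flats}
Let $Q\geq2$ be a power of two and $1\leq J\leq Q/2$. In a suitable $V$ there are disjoint affine subspaces $A_1,\ldots,A_J$ of index $Q$ such that $Q\sum_j1_{A_j}-J$ is a row sum function. In particular $(J(Q-J),J,Q-J)$ is attainable.
\end{lemma}

\section{Regular $D$-optimal Designs}
\label{sec:results}
On the boundary of~\eqref{eq:threshold} the question has an exact answer. Small cases are listed in Table~\ref{tab:boundary}.

\begin{theorem}
\label{thm:exact}
Let $ab=K$. Then $\mathcal X$ contains a regular fraction if and only if $U-L\in\{1,2,4,8,\ldots\}$.
\end{theorem}

The necessity here is a divisibility condition, and one might expect it to disappear once the margins are slightly widened. The next theorem shows that it persists if one margin is narrow. No restriction is placed on the number of runs.

\begin{theorem}
\label{thm:lower}
For every $\eps\in(0,1)$ there is a $C$ with the following property. If $K\geq C$, $a\leq K^{1/6}/\log K$, and $\mathcal X$ contains a regular fraction, then some power of two $Q$ satisfies
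\[
(1-\eps)\frac Ka\leq Q\leq(1+\eps)\,b\,.
\]
\end{theorem}

In effect the upper margin is rounded down to a power of two. Unless $a$ is very small, this is asymptotically the only loss.

\begin{theorem}
\label{thm:converse}
For every $\eps\in(0,1)$ there is a $C$ with the following property. If $K\geq C$, $C\log K\leq a\leq\sqrt K/C$, and some power of two $Q$ satisfies
\[
(1+\eps)\frac Ka\leq Q\leq(1-\eps)\,b\,,
\]
then $\mathcal X$ contains a regular fraction.
\end{theorem}

For wider margins the powers of two play no role asymptotically.

\begin{theorem}
\label{thm:wide}
For every $\eps\in(0,1)$ there is a $C$ with the following property. If $K\geq C$,
\[
a\geq CK^{1/3}\qquad\text{and}\qquad ab\geq(1+\eps)K\,,
\]
then $\mathcal X$ contains a regular fraction. If in addition $a\geq\eps\sqrt K$, the fraction can be chosen with $2^{\lceil\log(K+1)\rceil}$ runs.
\end{theorem}

This number of runs is the least possible for a regular fraction, even on the unrestricted region. Together the theorems determine the price of regularity when the margins are at least logarithmic.

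\begin{corollary}
\label{cor:two}
Let $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a $C$ such that $\mathcal X$ contains a regular fraction whenever $K\geq C$, $a\geq C\log K$ and $ab\geq(2+\eps)K$.
\item[(ii)] Let $0<\gamma<1/6$. For every sufficiently large $K$ there are bounds $L,U$ with $a\geq K^\gamma$ and $ab\geq(2-\eps)K$ such that $\mathcal X$ contains no regular fraction.
\end{enumerate}
\end{corollary}

\section{Concluding Remarks}
The regions in Corollary~\ref{cor:two}(ii) satisfy~\eqref{eq:threshold} with almost a factor of two to spare, yet none of their $D$-optimal designs is regular. Theorems~\ref{thm:lower} and~\ref{thm:wide} show that this phenomenon ends somewhere between $a=K^{1/6}/\log K$ and $a$ of order $K^{1/3}$. We have not determined the exact exponent.

Some growth of $a$ is needed in Corollary~\ref{cor:two}(i). If $F\geq-a$ is a row sum function, then $\hat F$, as a function of $s$, has spectral norm $\E|F|\leq2a$. Hence the $\{0,1\}$-valued function $\hat F^2$ has spectral norm at most $4a^2$. By \citet{GS} it is a signed sum of indicators of subspaces, whose number is bounded in terms of $a$. For fixed $a$, therefore, $K$ must be a signed sum of boundedly many powers of two, even if $U=K$.

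For models with two-factor interactions, \citet{FS} studied fully efficient designs under symmetric bounds. The corresponding regular fractions have resolution at least V, and our constructions do not cover them.

\section*{Appendix A: Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:flats}]
Write $Q=2^r$. First let $r$ be odd, so that cubing permutes $\F_Q$. Take $V=\F_Q^2$ with characters $(-1)^{\Tr(ux+wy)}$. The sets
\[
A_t=\{(x,y)\mid y=tx^2+t^2x+t^3\}=\{(x,y)\mid y+x^3=(x+t)^3\}\,,\qquad t\in\F_Q\,,
\]
are affine subspaces of index $Q$ by the first description, and partition $V$ by the second.

The coefficient of $Q1_{A_t}$ at $(u,w)$ is non-zero exactly when $\Tr(ux+wtx^2+wt^2x)$ vanishes for all $x$, that is, when
\[
w^2t^4+wt=u^2\,.
\]
For $w=0\neq u$ there is no such $t$. For $w\neq0$ the left-hand side is additive in $t$ with a kernel of size two. So each non-zero frequency occurs in none or in two of the functions $Q1_{A_t}$. In the latter case the signs are opposite, because $\sum_t1_{A_t}=1$. Hence the sum of any $J\leq Q$ of these functions has coefficients in $\{0,\pm1\}$ at all non-zero frequencies.

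For even $r$, take $J$ of the subspaces just constructed for $Q/2$, say $A'_1,\ldots,A'_J\subseteq V'$, and put $A_j=\{(v,z)\in V'\times\F_2^J\mid v\in A'_j,\ z_j=0\}$. Then
\[
Q\sum_j1_{A_j}=\frac Q2\sum_j1_{A'_j}(v)+\sum_j\frac Q21_{A'_j}(v)(-1)^{z_j}\,.
\]
The first sum and the $J$ terms of the second have disjoint sets of frequencies, so the conclusion persists.

In both cases $Q\sum_j1_{A_j}-J$ has values $-J$ and $Q-J$, mean zero and mean square $J(Q-J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Note that $a+b=2(U-L)$. If this is a power of two, use Lemma~\ref{lem:flats} with $Q=a+b$ and $J=a$. Conversely, equality in~\eqref{eq:variance} gives $F+a=(a+b)1_A$ for some set $A\subseteq V$. The coefficient at $s_1$ yields $\pm|V|=(a+b)\sum_{v\in A}\chi_{s_1}(v)$. So $a+b$ divides $|V|$.
\end{proof}

For the lower bound we need a version of the standard fact that approximate idempotents are close to idempotents. Densities are taken with respect to the uniform distribution, $\|f\|_1=\E|f|$, and $(f*g)(x)=\E_yf(y)g(x+y)$.

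\begin{lemma}
\label{lem:idempotent}
Let $\nu$ be a probability density on $V$ and $\eta=\|\nu*\nu*\nu-\nu\|_1$. If $\eta$ is below an absolute constant, there is an affine subspace $A$, of index $Q$ say, with $\|\nu-Q1_A\|_1=O(\eta)$. The implied constant is absolute.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:idempotent}]
The polynomial $p(x)=(5x^3-3x^5)/2$ fixes $0,\pm1$ and has derivative zero there. Hence $x^3-x$ divides $p(x)-x$, and $(x^3-x)^2$ divides $p(x)^3-p(x)$. In the convolution algebra it follows, for $\|x\|_1\leq2$, that
\[
\|p(x)-x\|_1=O(\|x^3-x\|_1)\,,\qquad\|p(x)^3-p(x)\|_1=O(\|x^3-x\|_1^2)\,.
\]
For small $\eta$ the iterates of $p$, started at $\nu$, therefore converge to a function $e$ with $e*e*e=e$ and $\eta':=\|e-\nu\|_1=O(\eta)$. We may assume $\eta'<1/3$. Then $\hat e$ takes values in $\{0,\pm1\}$, $|\hat e-\hat\nu|\leq\eta'$ and $\hat e(0)=1$.

Suppose $\hat e(s)$ and $\hat e(t)$ are non-zero. For signs $u,w$ we have $1-uw\leq(1-u)+(1-w)$. Apply this to $u=\hat e(s)\chi_s$ and $w=\hat e(t)\chi_t$, and integrate against $\nu$. This gives $1-\hat e(s)\hat e(t)\hat\nu(s+t)\leq2\eta'$, whence $\hat e(s+t)=\hat e(s)\hat e(t)$. Thus $\hat e$ is a character on a subspace and zero elsewhere, which means $e=Q1_A$.
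\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $F$ attain $(K,a,b)$. All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform in the other data. If $b\geq2K/a$, the interval $[K/a,b]$ contains a power of two. So by~\eqref{eq:variance} we may assume $K/a\leq b<2K/a$.

Put $G=F+a$ and $B=a+b=(1+o(1))b$. Then $0\leq G\leq B$. Let $G_j$ be the $j$-fold convolution power of $G$. Since $\hat G(0)=a\geq1$ and all other coefficients lie in $\{0,\pm1\}$,
\begin{equation}
\label{eq:powers}
G_3=G+a^3-a\,,\qquad G_5=G+a^5-a\,,\qquad G_4=G_2+a^4-a^2\,.
\end{equation}
Choose $(Y_1,\ldots,Y_6)$ at random among the tuples in $V^6$ with sum zero, with probability proportional to $\prod_iG(y_i)$. This law is exchangeable. Put $T=Y_2+Y_3+Y_4$ and $Z=G_6(0)=K+a^6=(1+o(1))K$. The variables $Y_1$ and $T$ have densities
\[
f_1=GG_5/Z\qquad\text{and}\qquad f_T=G_3^2/Z\,.
\]

\emph{Step 1: comparison of entropies.}
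Let $H$ denote Shannon entropy with natural logarithms, and let $\varphi(x)=x\ln x$. By~\eqref{eq:powers} both densities are at least $g=G^2/Z$. We have $\E g=1-\delta$, where $\delta=(a^6-a^2)/Z\leq(\log K)^{-6}$. Also $f_1\leq(K+a)(K+a^5)/Z\leq2K$. Convexity of $\varphi$ gives
\[
\E\varphi(f_1)\leq\E\varphi(g)+\delta(1+\ln2K)\,.
\]
Superadditivity of $\varphi$ and Jensen's inequality give
\[
\E\varphi(f_T)\geq\E\varphi(g)+\E\varphi(f_T-g)\geq\E\varphi(g)+\varphi(\delta)\,.
\]
Consequently $H(T)-H(Y_1)=\E\varphi(f_1)-\E\varphi(f_T)\leq o(1)$.

\emph{Step 2: affine subspaces.}
Put $H_j=H(Y_1,\ldots,Y_j)$ and $e_j=H_{j+1}-H_j$. By exchangeability $e_1\geq e_2\geq e_3\geq e_4$. The triples $(Y_2,Y_3,Y_4)$ and $(Y_1,Y_5,Y_6)$ both have sum $T$ and are independent given $T$. Hence $H_5=H_6=2H_3-H(T)$, and
\[
e_1-e_3\leq e_1+e_2-e_3-e_4=2H_3-H_1-H_5=H(T)-H(Y_1)\leq o(1)\,.
\]
Let $\nu_y$ be the law of $Y_2$ given $Y_1=y$. Consider the Kullback--Leibler divergence of the law of $(Y_2,Y_3,Y_4)$ given $Y_1=y$ from $\nu_y^{\otimes3}$. Its expectation over $Y_1$ is
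\[
3e_1-(e_1+e_2+e_3)\leq2(e_1-e_3)=o(1)\,.
\]
Next, $(Y_1,Y_2)$ and $(Y_1,T)$ have the densities
\[
G(y)G(t)G_4(y+t)/Z\qquad\text{and}\qquad G(y)G_3(t)G_2(y+t)/Z\,.
\]
By~\eqref{eq:powers} both are at least $G(y)G(t)G_2(y+t)/Z$, which has total mass $(K+a^4)/Z=1-o(1)$. So these two laws are at distance $o(1)$ in total variation.

By the inequalities of Pinsker and Markov there is a set of \emph{good} values $y$, containing $Y_1$ with probability $1-o(1)$, for which the following holds uniformly. Given $Y_1=y$, the law of $(Y_2,Y_3,Y_4)$ is within $o(1)$ of $\nu_y^{\otimes3}$, and the law of $T$ is within $o(1)$ of $\nu_y$, both in total variation. For good $y$ we obtain $\|\nu_y*\nu_y*\nu_y-\nu_y\|_1=o(1)$. By Lemma~\ref{lem:idempotent}, $\nu_y$ is within $o(1)$ of the uniform law on an affine subspace $A_y$. Let $Q_y$ be its index.

\emph{Step 3: $Q_y\leq(1+o(1))b$ for all good $y$.}
Condition on $Y_1=y$. The law of $(Y_2,Y_3,T)$ is then within $o(1)$ of the uniform law on $A_y^3$. Let
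\[
\mathcal E=\{(y_2,y_3,t)\in A_y^3\mid G(y_2+y_3+t)\leq G(t)\}\,,\qquad\rho=|\mathcal E|/|A_y|^3\,.
\]
The involution $t\mapsto y_2+y_3+t$ of $A_y$ shows that $\rho\geq1/2$. Given also $T=t$, the pair $(Y_2,Y_3)$ has density
\[
G(y_2)G(y_3)G(y_2+y_3+t)/G_3(t)\,,
\]
which is at most $B^2$ on $\mathcal E$. The uniform law on $A_y^2$ has density $Q_y^2$ there, and $T$ is within $o(1)$ of being uniform on $A_y$. Therefore
\[
\rho-o(1)\leq\mathrm P\big((Y_2,Y_3,T)\in\mathcal E\mid Y_1=y\big)\leq(B/Q_y)^2(\rho+o(1))\,,
\]
and $Q_y\leq(1+o(1))B$.

\emph{Step 4: $Q_y\geq(1-o(1))K/a$ for some good $y$.}
Let $Q$ be the largest $Q_y$ over good $y$. The average of $G$ over $A_y$ is a signed sum of $Q_y$ coefficients of $G$, so it is at most $Q_y+a$. Thus the expectation of $G(Y_2)$ is at most $Q+a+o(B)$. On the other hand, by the Cauchy--Schwarz inequality this expectation is
\[
\E(Gf_1)\geq\frac{\E G^3}Z\geq\frac{(\E G^2)^2}{Z\,\E G}\geq\frac{K^2}{Za}=(1-o(1))\frac Ka\,.
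\]
Since $B=O(K/a)$ and $a=o(K/a)$, the claim follows. By Steps 3 and 4, $Q$ is the required power of two.
\end{proof}

The constructions first produce slightly fewer than $K$ factors. The remaining ones are supplied as follows.

\begin{lemma}
\label{lem:fill}
If $Q\geq2$ is a power of two and $R$ is an integer with $0\leq R\leq Q^2/4$, then $(R,\,2R/Q+2\log Q,\,2Q)$ is attainable.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:fill}]
Take the largest $J\in\{0,\ldots,Q/2\}$ with $J(Q-J)\leq R$. Then $J\leq2R/Q$ and $R'=R-J(Q-J)<Q$. The sum of all non-trivial characters of $\F_2^i$ attains $(2^i-1,1,2^i-1)$, and adding $(1,1,1)$ gives $(2^i,2,2^i)$. Add these triples over the at most $\log Q$ binary digits of $R'$. If $J>0$, also add the triple of Lemma~\ref{lem:flats}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take the least admissible $Q$. Then $C\sqrt K\leq Q\leq4K$ and $(1+\eps)Q\leq b$. Let $J\leq Q/2$ be maximal with $J(Q-J)\leq K$. We have $J\leq2K/Q\leq2Q/C^2$, so for large $C$
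\[
J\leq\frac K{Q-J}\leq\frac a{(1+\eps)(1-2/C^2)}\leq(1-\eps/4)\,a\,.
\]
The remainder $R=K-J(Q-J)$ is less than $Q$. Apply Lemma~\ref{lem:fill} to $R$ with a power of two in $(\eps Q/4,\eps Q/2]$. It shows that $(R,\,8/\eps+2\log(4K),\,\eps Q)$ is attainable. The middle entry is at most $\eps a/4$ for large $C$. Adding $(J(Q-J),J,Q-J)$ finishes the proof.
\end{proof}

We prove Theorem~\ref{thm:wide} first for $a\geq\eps\sqrt K$ (Lemmas~\ref{lem:pair}--\ref{lem:balanced}), and then reduce the remaining cases to this one. We shall twice use the following fact. If $M$ is an $\F_2$-linear map of rank $r$, then
\begin{equation}
\label{eq:bilinear}
(\xi,\eta)\mapsto(-1)^{\eta\cdot M\xi}\ \text{ has $4^r$ non-zero coefficients, each equal to $\pm2^{-r}$.}
\end{equation}
Indeed, after a change of bases it is a product of $r$ functions $(-1)^{\xi_j\eta_j}$.

\begin{lemma}
\label{lem:pair}
Let $0<\alpha\leq1$, $\delta>0$, $0<a_*\leq b_*$ and $a_*b_*>1$. There are real functions $f,g$ on a group $\Gamma=\F_2^d\times\F_p^2$, with $p$ prime, such that
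\begin{enumerate}
\item[(i)] $|\hat f|=|\hat g|$, and both vanish at all characters which are trivial on $\F_2^d$;
\item[(ii)] $-a_*\sqrt\alpha\leq f\leq b_*\sqrt\alpha$;
\item[(iii)] $|g|\leq1$ and $\alpha-\delta\leq\E g^4\leq\E g^2\leq\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Choose a power of two $Q$ and $J\leq Q/2$ with $b_*^{-2}\leq J/(Q-J)\leq a_*^2$. Lemma~\ref{lem:flats} gives a row sum function $F_0$ on a space $V_0$, with $K_0=J(Q-J)$ terms and $-a_*\sqrt{K_0}\leq F_0\leq b_*\sqrt{K_0}$.

For large $i$ take a linear surjection $\pi\colon\F_{2^i}\to V_0$, and put
\[
F_1(z,x,y)=2^iF_0(z+\pi(xy))\qquad\text{on }V_1=V_0\times\F_{2^i}^2\,.
\]
For $s\neq0$ the bilinear form $s\cdot\pi(xy)$ has rank $i$. By~\eqref{eq:bilinear}, $F_1=\sum_{j=1}^nc_j\chi_{s_j}$ is a row sum function with $n=4^iK_0$ terms. Every $\chi_{s_j}$ is non-trivial on $V_0$, and $-a_*\sqrt n\leq F_1\leq b_*\sqrt n$.

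By the prime number theorem for arithmetic progressions there is a prime $p\equiv1\pmod{|V_0|}$ with $n/p<\alpha$ and $n/p\to\alpha$ as $i\to\infty$. Let $h\colon\F_p^\times\to V_0\subseteq V_1$ take each value equally often, and let $\lambda$ be the Legendre symbol modulo $p$. On $\Gamma=V_1\times\F_p^2$ define
\begin{align*}
f_1(v,y_1,y_2)&=\begin{cases}p^{-1/2}F_1\big(v+h(y_2/y_1)\big)&\text{if }y_1y_2\neq0,\\0&\text{otherwise,}\end{cases}\\
g_1(v,y_1,y_2)&=\lambda(y_2)\sum_{j=1}^nc_j\chi_{s_j}(v)\Big(1_{\{y_1=j\}}-\frac1p\Big)\,.
\end{align*}
Only frequencies $(s_j,\eta_1,\eta_2)$ occur. At such a frequency the coefficient of $f_1$ is
\[
c_jp^{-5/2}\sum_{t\neq0}\chi_{s_j}(h(t))\big(p\,1_{\{\eta_1+\eta_2t=0\}}-1\big)\,.
\]
As $\sum_t\chi_{s_j}(h(t))=0$, it has modulus $p^{-3/2}$ if $\eta_1\eta_2\neq0$, and vanishes otherwise. The same holds for $g_1$, since quadratic Gauss sums have modulus $\sqrt p$. So $f_1,g_1$ satisfy (i) and (ii), and $\E g_1^2=n(p-1)^2/p^3\leq\alpha$.

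Finally, $g_1$ differs by at most $|F_1|/p\leq b_*/\sqrt p$ from a function with values in $\{0,\pm1\}$ whose support has proportion $n(p-1)/p^2\to\alpha$. Divide $f_1$ and $g_1$ by $1+b_*/\sqrt p$ and take $i$ large.
\end{proof}

Let $q=2^m$. For a tuple $\omega=(\omega_1,\ldots,\omega_\ell)$ of multiplicative characters of $\F_q$ and $k\in\Z^\ell$ put
\[
\omega^k=\prod_j\omega_j^{k_j}\,,\qquad\tau(\omega^k)=q^{-1/2}\sum_{s\neq0}\omega^k(s)(-1)^{\Tr s}\,.
\]
We use the following case of \citet[Theorem~1]{RL}.
\begin{quote}
\emph{Fix $k^{(1)},\ldots,k^{(n)}\in\Z^\ell\setminus2\Z^\ell$, no two of which are equal or opposite. Let $\omega$ range over the tuples for which all $\omega^{k^{(j)}}$ are non-trivial. As $m\to\infty$, the vectors $(\tau(\omega^{k^{(j)}}))_{j\leq n}$ become equidistributed in the product of $n$ unit circles.}
\end{quote}
To verify the hypothesis of that theorem, write each $k^{(j)}$ as an integer $\mu_j$ times a primitive vector. Among vectors with a common direction, the formal sums of all characters of order dividing $\mu_j$ are required to be linearly independent. Here these $|\mu_j|$ are odd and distinct, so each sum contains a character of order $|\mu_j|$ which is absent from the smaller ones.

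\begin{lemma}
\label{lem:transfer}
Let $\alpha,\delta,a_*,b_*$ be as in Lemma~\ref{lem:pair}. For all large $q=2^m$ there is $c\colon\F_2^m\to[-1,1]$ with $c(0)=0$,
\begin{gather*}
(\alpha-2\delta)q\leq\sum_sc(s)^4\leq\sum_sc(s)^2\leq\alpha q\,,\\
-(a_*\sqrt\alpha+\delta)\sqrt q\leq\sum_sc(s)\chi_s\leq(b_*\sqrt\alpha+\delta)\sqrt q\,.
\end{gather*}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Put $\ell=d+2$ and embed $\Gamma$ in $(\mathbb R/\Z)^\ell$ as $(\frac12\Z/\Z)^d\times(\frac1p\Z/\Z)^2$. Extend $f$ and $g$ to be constant on the translates by $\Gamma$ of the box $[0,\frac12)^d\times[0,\frac1p)^2$. The Fourier coefficient of either extension at $k\in\Z^\ell$ is its coefficient at the restricted character of $\Gamma$, times a factor depending only on $k$.

Let $f^*,g^*$ be Fej\'er means of the extensions, of the same large order, with coefficients $f_k,g_k$. They keep the pointwise bounds of $f$ and $g$, and
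\[
\alpha-2\delta<\int(g^*)^4\leq\int(g^*)^2\leq\alpha\,.
\]
Moreover $|f_k|=|g_k|$, and these coefficients vanish outside a finite symmetric subset of $\Z^\ell\setminus2\Z^\ell$.

Apply the equidistribution theorem to one member of each pair $\pm k$ in this subset. Replacing $k$ by $-k$ conjugates $f_k$, $g_k$ and $\tau(\omega^k)$. Hence, for large $q$, a proportion of the tuples $\omega$ which is bounded away from zero satisfies
\begin{equation}
\label{eq:phases}
\sum_k|\tau(\omega^k)g_k-f_k|\leq\delta\,.
\end{equation}
For fixed $k\neq0$ the proportion with $\omega^k=1$ is $O(1/q)$. So we may also require $\omega^k\neq1$ for all non-zero frequencies $k$ of $g^*$, $(g^*)^2$ and $(g^*)^4$.

Identify $\F_2^m$ with $\F_q$, with $s\cdot v=\Tr(sv)$. For $s\neq0$ define $t(s)\in(\mathbb R/\Z)^\ell$ by $\omega_j(s)=\exp(2\pi\mathrm i\,t_j(s))$, and set
\[
c(s)=g^*(t(s))=\sum_kg_k\omega^k(s)\,.
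\]
Orthogonality of characters gives $\sum_sc(s)^j=(q-1)\int(g^*)^j$ for $j=1,2,4$. This proves the first assertion for large $q$, and shows that $\sum_sc(s)\chi_s(0)=0$. For $v\neq0$,
\[
q^{-1/2}\sum_sc(s)\chi_s(v)=\sum_kg_k\tau(\omega^k)\omega^{-k}(v)\,,
\]
which by~\eqref{eq:phases} is within $\delta$ of $f^*(-t(v))$.
\end{proof}

By \citet[Theorem~7]{Spencer}, any $n\leq q$ functions from a $q$-point set to $[-1,1]$ have a signed sum which is uniformly $O(\sqrt{n\log(2q/n)})$, and hence $O((nq)^{1/4})$. We combine this with the digit-by-digit rounding of \citet{LSV}.

\begin{lemma}
\label{lem:round}
Let $|V|=q>K$ and $\beta>0$. Suppose $c\colon V\to[-1,1]$ satisfies $c(0)=0$,
\[
\sum_s\dist(c(s),\Z)\leq\beta q\qquad\text{and}\qquad K-6\beta q\leq\sum_sc(s)^2\leq K-3\beta q\,.
\]
Then some row sum function $F$ on $V$ with $K$ terms satisfies $|F-\sum_sc(s)\chi_s|\leq C_0\beta^{1/4}\sqrt q$, where $C_0$ is absolute.
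\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $c=e+\sigma x$, where $e(s)$ is a nearest integer to $c(s)$, $\sigma(s)=\pm1$ and $0\leq x(s)\leq1/2$. If $x(s)>0$, then $e(s)+\sigma(s)\in\{0,\pm1\}$. Round $x$ down to multiples of $2^{-j_0}$, with $j_0$ so large that $q2^{-j_0}\leq\beta^{1/4}\sqrt q$.

For $j=j_0,\ldots,1$ in turn, consider the $s$ for which $x(s)$ is an odd multiple of $2^{-j}$. Change these $x(s)$ by $\pm2^{-j}$, using Spencer's signs for the functions $\sigma(s)\chi_s$. By reversing all signs if necessary, we ensure that $\sum_sx(s)$ never increases. So step $j$ involves at most $2^j\beta q$ terms. The total change in $\sum_s\sigma(s)x(s)\chi_s$ during these steps is
\[
O\Big(\sum_{j\geq1}2^{-j}(2^j\beta)^{1/4}\sqrt q\Big)=O(\beta^{1/4}\sqrt q)\,.
\]
At the end $x$ has values in $\{0,1\}$, with at most $\beta q$ ones, and entries which were zero are still zero. Thus $e+\sigma x$ gives a row sum function, with $K'$ terms say. Since $|\sum e^2-\sum c^2|\leq2\beta q$, we have $K-9\beta q\leq K'\leq K$. As $K<q$, we can add $K-K'$ unused non-trivial characters, again with Spencer's signs.
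\end{proof}

\begin{lemma}
\label{lem:balanced}
Let $\eps\in(0,1)$ and let $K$ be large in terms of $\eps$. For all real $a,b$ with $\eps\sqrt K\leq a\leq b$ and $ab\geq(1+\eps)K$, the triple $(K,a,b)$ is attained on a space with $q=2^{\lceil\log(K+1)\rceil}$ elements.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
Suppose there are counterexamples with $K\to\infty$. Pass to a subsequence along which $K/q\to\alpha_0\in[1/2,1]$, and along which $a/\sqrt K$ and $b/\sqrt K$ converge to $a_0,b_0\in[\eps,\infty]$. Then $a_0b_0>1$. Choose finite $0<a_*\leq b_*$ with $a_*<a_0$, $b_*<b_0$ and $a_*b_*>1$.

For small $\beta>0$ apply Lemma~\ref{lem:transfer} with $\alpha=\alpha_0-4\beta$ and $\delta=\beta^2/4$. On $[-1,1]$ we have $\dist(c,\Z)^2\leq2(c^2-c^4)$. Hence $\sum_s\dist(c(s),\Z)^2\leq\beta^2q$, and so $\sum_s\dist(c(s),\Z)\leq\beta q$. The condition of Lemma~\ref{lem:round} on $\sum_sc(s)^2$ holds for large $K$. We obtain a row sum function with $K$ terms and
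\[
-\big(a_*\sqrt{\alpha_0}+\delta+C_0\beta^{1/4}\big)\leq F/\sqrt q\leq b_*\sqrt{\alpha_0}+\delta+C_0\beta^{1/4}\,.
\]
If $\beta$ was small enough, this gives $-a\leq F\leq b$ for large $K$, a contradiction.
\end{proof}

To increase the asymmetry we shall place copies of such a function over the subspaces of Lemma~\ref{lem:flats}. This creates coefficients of two different sizes. The last lemma makes them equal, while only rescaling the values of the function.

\begin{lemma}
\label{lem:equalise}
For all integers $m,i\geq1$ there is $C_1=C_1(m,i)$ with the following property. Let $F\neq0$ be a real function on $V$ with mean zero, let $\mathcal T$ be the support of $\hat F$, and let $\pi\colon V\to\F_2^m$ be linear. Suppose that for $t\in\mathcal T$
\[
|\hat F(t)|=1\ \text{ if }\pi(t)\neq0\,,\qquad|\hat F(t)|=2^i\ \text{ if }\pi(t)=0\,.
\]
Then $(\lambda^2\E F^2,\,-\lambda\min F,\,\lambda\max F)$ is attainable for every power of two $\lambda\geq C_1|\mathcal T|$.
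\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:equalise}]
Put $n=2^m-1$ and define $r$ by $\lambda=2^{r+ni-i}$. If $C_1$ is large, then $2^r>|\mathcal T|$ and $r\geq2^m(m+i)$. Write $\F_{2^r}=\F_2(\theta)$. A uniformly random linear map $V\to\F_{2^r}$ vanishes at a given $t\neq0$ with probability $2^{-r}$. So there is such a map $u$ with $u(t)\neq0$ for all $t\in\mathcal T$.

Let $P_j$ be the span of $1,\theta,\ldots,\theta^{j-1}$. Identify $\F_2^m$ with $P_m$, and list its non-zero elements as $\zeta_1,\ldots,\zeta_n$. For $x=(x_1,\ldots,x_n)\in P_i^n$ put
\[
\bar x=\sum_{l=1}^n\theta^{l(m+i)}x_l\,,\qquad\tilde x=\sum_{l=1}^n\theta^{l(m+i)}\zeta_lx_l\,.
\]
For $t\in V$ define an $\F_2$-linear map $M_t\colon\F_{2^r}\times P_i^n\to\F_{2^r}^2$ by
\[
M_t(y,x)=\big(u(t)y+u(t)^2\bar x,\ \pi(t)y+u(t)\tilde x\big)\,.
\]
Since squaring is additive, $M_t$ depends linearly on $t$.

Let $t\in\mathcal T$. As $u(t)\neq0$, the kernel of $M_t$ is given by $y=u(t)\bar x$ and
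\[
0=\pi(t)\bar x+\tilde x=\sum_l\theta^{l(m+i)}(\pi(t)+\zeta_l)x_l\,.
\]
The summands involve disjoint sets of powers of $\theta$, all with exponents below $r$. So the equation says that $x_l=0$ whenever $\zeta_l\neq\pi(t)$. The kernel therefore has dimension $i$ if $\pi(t)\neq0$, and is trivial if $\pi(t)=0$. In both cases
\begin{equation}
\label{eq:rank}
2^{\operatorname{rank}M_t}=\lambda|\hat F(t)|\,.
\end{equation}

By linearity in $t$, for each $\xi\in\F_{2^r}\times P_i^n$ and $\eta\in\F_{2^r}^2$ there is $h(\xi,\eta)\in V$ with $t\cdot h(\xi,\eta)=\eta\cdot M_t\xi$ for all $t$. Define
\[
F'(v,\xi,\eta)=\lambda F\big(v+h(\xi,\eta)\big)=\sum_{t\in\mathcal T}\lambda\hat F(t)\chi_t(v)(-1)^{\eta\cdot M_t\xi}\,.
\]
By~\eqref{eq:bilinear} and~\eqref{eq:rank} this is a row sum function. Its values have the same distribution as those of $\lambda F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
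The assertion on the number of runs is Lemma~\ref{lem:balanced}. Fix $0<\delta<\min(\eps,1/16)$ so small that
\begin{equation}
\label{eq:delta}
\frac{1+\delta}{(1-\delta)(1-2\sqrt\delta)}+16\sqrt\delta\leq1+\eps\,.
\end{equation}
Lemma~\ref{lem:balanced} also covers $a\geq\delta\sqrt K$, so let $CK^{1/3}\leq a\leq\delta\sqrt K$. By the same lemma we can fix $i$, depending only on $\delta$, such that $2^{-i}\leq\delta$ and
\begin{equation}
\label{eq:base}
\big(K_0,\,2^i,\,(1+\delta)K_0/2^i\big)\ \text{ is attained on $\F_2^{2i+2}$ whenever }4^i\leq K_0\leq3\cdot4^i\,.
\end{equation}

\emph{Parameters.}
Put $a_1=(1-2\sqrt\delta)a$. Let $\lambda$ be the power of two with $4^i\lambda\leq a_1<2\cdot4^i\lambda$, and set $J=\lfloor a_1/(2^i\lambda)\rfloor$ and $a'=2^i\lambda J$. Then
\[
2^i\leq J<2^{i+1}\,,\qquad(1-\delta)a_1\leq a'\leq a_1\,.
\]
Let $Q$ be the power of two with $2\cdot4^i\leq K/(\lambda^2JQ)<4\cdot4^i$, and set $S=\lfloor K/(\lambda^2JQ)\rfloor$. Using $a'\leq\delta\sqrt K$, we get
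\begin{equation}
\label{eq:sizes}
(1-\delta)K\leq\lambda^2JQS\leq K\,,\qquad2J\leq\frac{JK}{4a'^2}<Q\leq\frac{JK}{2a'^2}\,.
\end{equation}

\emph{Construction.}
Take $F_0$ from~\eqref{eq:base} with $K_0=S-4^i$, and put $G=F_0+2^i$. Then $0\leq G\leq(1+\delta)S/2^i$, $\E G=2^i$ and $\E G^2=S$. With $A_1,\ldots,A_J$ from Lemma~\ref{lem:flats} define
\[
F(v,z_1,\ldots,z_J)=\sum_{j=1}^JQ1_{A_j}(v)G(z_j)-2^iJ\,.
\]
This function has mean zero. As the $A_j$ are disjoint,
\[
-2^iJ\leq F\leq(1+\delta)QS/2^i\,,\qquad\E F^2=JQS-4^iJ^2\,.
\]
A frequency of $F$ with non-zero $z$-part comes from a single $j$ and has coefficient $\pm1$. The remaining frequencies are those of $2^i(Q\sum_j1_{A_j}-J)$, with coefficients $\pm2^i$. So $F$ is of the form required in Lemma~\ref{lem:equalise}, with $m=(2i+2)J$ and $\pi$ the projection on the $z$-part.

The numbers $i,J,S,m$ are bounded in terms of $\delta$. By~\eqref{eq:sizes}, $|\mathcal T|\leq\E F^2=O_\delta(K/a^2)$, while $\lambda\geq c_\delta a$ for some $c_\delta>0$. Since $a^3\geq C^3K$, the condition $\lambda\geq C_1|\mathcal T|$ holds for large $C$. Lemma~\ref{lem:equalise} and~\eqref{eq:sizes} now show that
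\[
\big(K',\,a',\,(1+\delta)K/a'\big)\,,\qquad K'=\lambda^2JQS-a'^2\,,
\]
is attainable, and that $0\leq K-K'\leq2\delta K$.

Apply Lemma~\ref{lem:fill} to $R=K-K'$, with a power of two $Q'$ in $[4\sqrt\delta K/a,\,8\sqrt\delta K/a)$. This is allowed because $Q'^2/4\geq4\delta K$. We have $2R/Q'\leq\sqrt\delta\,a$, and $2\log Q'\leq\sqrt\delta\,a$ for large $C$. Hence $(R,\,2\sqrt\delta\,a,\,16\sqrt\delta K/a)$ is attainable. The sum of the two triples has $K$ terms and lower margin at most $a$. By~\eqref{eq:delta} its upper margin is at most $(1+\eps)K/a\leq b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
(i) Choose $\eps'>0$ with $(2+\eps)(1-\eps')\geq2(1+\eps')$. Then the interval $[(1+\eps')K/a,(1-\eps')b]$ contains a power of two. For large $K$ the ranges of $a$ in Theorems~\ref{thm:converse} and~\ref{thm:wide}, applied with $\eps'$, overlap. So one of them applies.

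(ii) Let $Q$ be the power of two with $K^{1-\gamma}/4<Q\leq K^{1-\gamma}/2$. Among the integers of the same parity as $K$, let $a$ be the least with $a\geq K/((1+\eps/4)Q)$, and let $b$ be the least with $b\geq(2-\eps)K/a$. For large $K$ we have $K^\gamma\leq a\leq K^{1/6}/\log K$ and $a\leq b\leq K$, so $L=(K-a)/2$ and $U=(K+b)/2$ are admissible. As $K\to\infty$,
\[
\frac K{aQ}\to1+\frac\eps4>1\,,\qquad\frac bQ\to(2-\eps)\Big(1+\frac\eps4\Big)<2\,.
\]
For small $\eps'$ and large $K$, the interval $[(1-\eps')K/a,(1+\eps')b]$ thus lies strictly between $Q$ and $2Q$. Theorem~\ref{thm:lower} excludes a regular fraction.
\end{proof}

\section*{Appendix B: Table}
\begin{table}[H]
\centering
\caption{The cases $ab=K$, $a\leq b$, with $2\leq U-L\leq5$. Every $D$-optimal design puts weight $b/(a+b)$ on the items with $L$ active rules. The last column follows from Theorem~\ref{thm:exact}.}
\label{tab:boundary}
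\fbox{%
\begin{tabular}{rrrrrcc}
$K$&$L$&$U$&$a$&$b$&$b/(a+b)$&Regular fraction\\
\hline
3&1&3&1&3&$3/4$&yes\\
4&1&3&2&2&$1/2$&yes\\
\hline
5&2&5&1&5&$5/6$&no\\
8&3&6&2&4&$2/3$&no\\
9&3&6&3&3&$1/2$&no\\
\hline
7&3&7&1&7&$7/8$&yes\\
12&5&9&2&6&$3/4$&yes\\
15&6&10&3&5&$5/8$&yes\\
16&6&10&4&4&$1/2$&yes\\
\hline
9&4&9&1&9&$9/10$&no\\
16&7&12&2&8&$4/5$&no\\
21&9&14&3&7&$7/10$&no\\
24&10&15&4&6&$3/5$&no\\
25&10&15&5&5&$1/2$&no\\
\end{tabular}}
\end{table}

\end{document}
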